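\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\sm}{\sigma_{\min}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Short Proofs for Online Learning Without Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner that knows neither the size of the gradients nor the size of the comparator faces a tradeoff between its $\sqrt T$ regret term and a penalty that is exponential in the growth rate of the gradients. Cutkosky and Boahen (2017) described this tradeoff by matching lower and upper bounds. We give short, self-contained proofs of both. The lower bound, with its original constants, comes from summing the increments of one logarithm. The upper bound, for the original algorithm in its full generality and with smaller constants, comes from maximizing a quadratic and evaluating an integral. We also show that one data-dependent quantity in the original upper bound must be replaced by its running maximum.
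\end{abstract}

\section{Problem Definition and Prior Work}

In online linear optimization, a learner chooses a point $w_t$ in a convex set $W$, then observes a vector $g_t$ and pays $g_t\cdot w_t$. Its \emph{regret} against a comparator $u\in W$ is
\[
R_T(u)=\sum_{t=1}^T g_t\cdot(w_t-u).
\]
Upper bounds on this quantity carry over to convex losses by taking $g_t$ to be a subgradient at $w_t$.

Let $L_t$ be the largest gradient norm in the first $t$ rounds, and let $\Lm=L_T$. Building on \citet{cb16}, \citet{cb17}, henceforth CB, studied learners that are told nothing about $\Lm$ or $\|u\|$. Their main result is that a leading term of order $k\|u\|\Lm\sqrt T\log^\gamma(T\|u\|+1)$, with $\gamma\in(1/2,1]$, costs a penalty exponential in $\max_t(L_t/(\gamma k^2L_{t-1}))^{1/(2\gamma-1)}$. Their Theorem~2 shows that this penalty is necessary. Their Theorem~6, a general regret bound for Follow-the-Regularized-Leader (FTRL), shows that it is sufficient. The proof of Theorem~6 runs a second, ``shadow'' sequence of regularizers and iterates beside the real one, and passes through eleven auxiliary results.

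Later work has mostly pursued other tradeoffs. \citet{c19} and \citet{mk20} pay an additional $\Lm\|u\|^3$, and \citet{cm24} pay roughly $\|u\|^2+\Lm^2$. Simple algorithms that need no gradient bound were recently given by \citet{kwon26} and \citet{gko26}, again with guarantees of a different form. The analysis closest to ours is the stability lemma of \citet{jc22}. It treats radial regularizers in Hilbert space, under a third-derivative condition tied to a gradient bound, whereas CB allow any norm and regularizers that need not be radial or twice differentiable. We know of no earlier simplification of CB's two theorems themselves.

We prove both theorems from the definitions. The adversary and the algorithm are CB's. So are two ideas in the upper bound: growth of the regularizer pays for rounds with large iterates, and rounds in which $L_t$ more than doubles are counted separately. We start from the usual strong FTRL decomposition \citep{m17} and keep its negative curvature term, as \citet{jc22} do for mirror descent. We charge large gradients to $L_t-L_{t-1}$, as in \citet{c19}. What we add is a direct comparison of the regularizer's values at consecutive iterates, which makes the shadow sequence and all stability estimates for the iterates unnecessary. In the lower bound, we replace CB's threshold sequence by a test on the fraction of its wealth that the learner bets, in the language of \citet{op16}.

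One detail of CB's statement needs correction. Their Theorem~6 gives a data-dependent bound followed by a bound in terms of $T$. The latter is the one that matches the lower bound, and we prove it as printed. The former is false as printed (Section~\ref{sec:freerex}), and we prove it with a missing maximum over time restored.

\section{Notation and Setup}

The domain $W$ is a closed convex subset of a real normed space, with $0\in W$, and $\|\cdot\|_\star$ is the dual norm. Thus $L_t=\max_{i\le t}\|g_i\|_\star$. Colons denote sums, as in $g_{1:t}=\sum_{i\le t}g_i$ and $(\|g\|_\star^2)_{1:t}=\sum_{i\le t}\|g_i\|_\star^2$. Empty sums and empty maxima are zero. Rounds before the first nonzero gradient incur no regret, so we discard them and assume $g_1\ne0$. The two theorems are proved in full in Appendices~\ref{app:lower} and~\ref{app:upper}. All other proofs follow their statements.

\section{The Lower Bound Frontier}

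The adversary plays $g_t=-1$ for a long time, and may finish with one large positive gradient. The following is CB's Theorem~2. The case $\gamma=1$ is their Theorem~1.

\begin{Theorem}\label{thm:lower}
Fix $\gamma\in(1/2,1]$, $k>0$, $T_0>0$ and an online algorithm on $W=\R$. There are $T>T_0$, $u\in\R$ and $g_1,\dots,g_T\in\R$ with $|g_t|\le\max(1,18\gamma(4k)^{1/\gamma}(t-1)^{1-1/(2\gamma)})$ such that
\begin{align*}
R_T(u)-k|u|\Lm\sqrt T\log^\gamma(T|u|+1)
&\ge\frac{\Lm}{T-1}\exp\left(\frac{(T-1)^{1/(2\gamma)}}{2(4k)^{1/\gamma}}\right)\\
&\ge\max_{2\le t\le T}\frac{\Lm L_{t-1}^2}{(g^2)_{1:t-1}}
\exp\left[\frac12\left(\frac{L_t/L_{t-1}}{288\gamma k^2}\right)^{\frac1{2\gamma-1}}\right].
\end{align*}
For a randomized algorithm with integrable predictions, the same holds for the expected regret on a deterministic sequence.
\end{Theorem}

To see why, regard the learner's gain on the constant sequence as its wealth. If the wealth grows slowly, a distant comparator does much better. If it grows quickly, the learner must infinitely often bet a substantial fraction of it. A large gradient at such a moment takes away twice what the learner has.

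\section{Regret Analysis without Shadow Iterates}

We first recall CB's regularizers and algorithm, and then state the upper bound.

\subsection{Adaptive regularizers}

The algorithm evaluates a fixed function $\psi$ at multiples of points of $W$. We therefore let $\psi$ be given on any convex set $K\supseteq W$, and set it to $+\infty$ elsewhere. In the main application, both $K$ and $W$ are the whole space.

\begin{Definition}\label{def:reg}
Let $\sigma:K\to(0,\infty)$ be a non-increasing function of the norm. A differentiable function $\psi:K\to[0,\infty)$ with $\psi(0)=0$ is a \emph{$(\sigma,\|\cdot\|)$-adaptive regularizer} if
\begin{equation}\label{eq:sc}
\psi(y)\ge\psi(x)+\nabla\psi(x)\cdot(y-x)+\tfrac12\min(\sigma(x),\sigma(y))\|x-y\|^2
\qquad(x,y\in K)
\end{equation}
and $h(w)=\psi(w)\sigma(w)$ tends to infinity with $\|w\|$. We write $h^{-1}(c)=\sup\{\|w\|:h(w)\le c\}$.\footnote{CB use the signs of $\sigma$ and $\psi$ without listing them. Their theorem does need $\psi\ge0$. For $\psi(w)=w^2/2-w$, $\sigma=1$, $(g_1,g_2)=(1,0)$ and $u=1/4$, its bounds tend to $-\infty$ as $k\to\infty$, while the regret does not depend on $k$.}
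\end{Definition}

In the next definition, $s_t$ is CB's inverse learning rate $1/\eta_t$. Like them, we assume that the minimizers exist.

\begin{Definition}\label{def:alg}
Given $k>0$, put $s_1=\sqrt2L_1$ and
\[
s_t^2=\max\left(s_{t-1}^2+2\|g_t\|_\star^2,\ L_t\|g_{1:t}\|_\star\right)\quad(t\ge2),
\qquad a_t=\max_{1\le i\le t}\frac{s_i^2}{L_i^2}.
\]
The algorithm plays $w_1=0$ and $w_{t+1}=\argmin_{w\in W}F_t(w)$, where
\[
F_t(w)=\frac{ks_t}{a_t}\psi(a_tw)+g_{1:t}\cdot w.
\]
\end{Definition}

\subsection{The regret bound}

\begin{Theorem}\label{thm:upper}
Let $\psi$ be a $(\sigma,\|\cdot\|)$-adaptive regularizer, let $k>0$, and let $g_1,\dots,g_T$ be arbitrary. Put
\begin{gather*}
\sm=\inf_{\|w\|\le h^{-1}(6/k^2)}k\sigma(w),\qquad
Q_T=\max_{1\le t\le T}\frac{2(\|g\|_\star)_{1:t}}{L_t},\\
D=\max_{2\le t\le T}\frac{L_{t-1}^2}{(\|g\|_\star^2)_{1:t-1}}\,h^{-1}\!\left(\frac{3L_t}{k^2L_{t-1}}\right).
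\end{gather*}
For every $u\in W$, the algorithm of Definition~\ref{def:alg} satisfies
\begin{equation}\label{eq:main}
R_T(u)\le\frac{ks_T}{a_T}\psi(a_Tu)+\frac{10\Lm}{\sm}+2\Lm D,
\end{equation}
and the first term obeys
\begin{equation}\label{eq:first}
\frac{ks_T}{a_T}\psi(a_Tu)\le\frac{ks_T}{Q_T}\psi(Q_Tu)\le k\Lm\frac{\psi(2Tu)}{\sqrt{2T}}.
\end{equation}
\end{Theorem}

CB assume $k\ge1$, and they have the constants $45$, $10$ and $5$ where we have $10$, $6$ and $3$. Since $h^{-1}$ is non-decreasing, Theorem~\ref{thm:upper} implies their Theorem~6, with $Q_T$ corrected.

The difficulty in the proof is a mismatch between two points. In round $t$, the growth of the regularizer earns a credit proportional to $\psi$ at the \emph{new} iterate. The cost of the round is proportional to $1/\sigma$ at the \emph{larger} of the old and new iterates. To use $h=\psi\sigma$, we need both at the same point. But the old iterate minimizes the old objective, so $\psi$ can decrease only linearly in the length of the step. The curvature term absorbs this linear error, however long the step is.

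\section{Optimal Algorithms}

To reach the frontier, it remains to substitute CB's regularizers. Let $K=W$ be a Hilbert space, fix $\gamma\in(1/2,1]$, and put
\[
p=\frac1{2\gamma-1},\qquad \phi(r)=\int_0^r\log^\gamma(1+v)\,dv,\qquad\psi(w)=\phi(\|w\|).
\]
Solving $\nabla F_t=0$ gives the update, which is read as $0$ when $g_{1:t}=0$:
\begin{equation}\label{eq:update}
w_{t+1}=-\frac{g_{1:t}}{a_t\|g_{1:t}\|}\left[\exp\left(\Big(\frac{\|g_{1:t}\|}{ks_t}\Big)^{1/\gamma}\right)-1\right].
\end{equation}

\begin{Proposition}\label{prop:reg}
This $\psi$ is an adaptive regularizer with $\sigma(w)=\phi''(\max(1,\|w\|))$, and $h^{-1}(c)\le\exp((4c/\gamma)^p)$ for $c\ge0$.
\end{Proposition}
\begin{proof}
Since $\phi'(0)=0$, the function $\psi$ is differentiable. Also $\phi''(r)=\gamma\log^{\gamma-1}(1+r)/(1+r)$ is positive and decreasing for $r>0$. Given $x,y$, let $r=\max(1,\|x\|,\|y\|)$ and $\mu=\phi''(r)=\min(\sigma(x),\sigma(y))$. On $[0,r]$, the function $\phi(v)-\mu v^2/2$ is convex with derivative zero at $0$, so it is non-decreasing. Hence $\psi-\mu\|\cdot\|^2/2$ is convex on the ball of radius $r$, which gives \eqref{eq:sc}.

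Concavity of $\phi'$ gives $\phi(r)\ge r\phi'(r)/2$. Therefore $h(w)\ge\frac\gamma4\log^{2\gamma-1}(1+\|w\|)$ when $\|w\|\ge1$, and the remaining claims follow.
\end{proof}

\begin{Corollary}
For $k\ge1$ and $T\ge2$, the update \eqref{eq:update} guarantees
\[
R_T(u)\le k\|u\|\Lm\sqrt{2T}\log^\gamma(2T\|u\|+1)
+42\Lm\max_{2\le t\le T}\frac{L_{t-1}^2}{(\|g\|^2)_{1:t-1}}
\exp\left[\left(\frac{48L_t}{\gamma k^2L_{t-1}}\right)^{p}\right].
\]
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper}, using $\phi(r)\le r\log^\gamma(1+r)$ for the first term. Call the displayed maximum $M$. Proposition~\ref{prop:reg} gives $D\le M$. With $r=\exp((24/(\gamma k^2))^p)\ge1$, it also gives $1/\sm\le1/\phi''(r)\le4r^2$. Finally, the term $t=2$ shows that $r^2\le M$, because $p\ge1$.
\end{proof}

This matches the second bound of Theorem~\ref{thm:lower} in CB's sense: the two expressions differ only in their numerical constants.

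\section{\textsc{FreeRex} and the Running Maximum}\label{sec:freerex}

CB print $\widetilde Q_T=2(\|g\|_\star)_{1:T}/\Lm$ in place of $Q_T$, and the last lemma of their appendix asserts $a_T\le\widetilde Q_T$. When that inequality holds, \eqref{eq:main} gives their data-dependent bound as printed. In general it fails, because $a_t$ never decreases while $\widetilde Q_t$ can. The printed bound then fails too, already for \textsc{FreeRex}, which is the case $\gamma=1$ of \eqref{eq:update}.

\begin{Proposition}
Let $W=\R$ and $\gamma=k=1$. For every $C$ there is a sequence with $\Lm=1$ and $L_t\le2L_{t-1}$ for all $t\ge2$ on which
$R_T(1)>s_T\psi(\widetilde Q_T)/\widetilde Q_T+C$.
\end{Proposition}
\begin{proof}
Fix $n$, let $N$ be even, and let $T=2N+n$. Take $g_t=(-1)^t2^{-N}$ for $t\le N$ and $g_t=-\min(1,2^{t-2N})$ afterwards. Then $|g_{1:t}|\le(n+2)L_t$ for all $t$. Since $s_t^2\ge L_t|g_{1:t}|$, the update gives $|w_{t+1}|\le e^{\sqrt{n+2}}/a_t$. We have $a_t\ge2$ always and $a_t\ge2N$ for $t\ge N$, so
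\[
\sum_{t=1}^T|g_tw_t|\le e^{\sqrt{n+2}}\left(N2^{-N}+\frac{n+2}{2N}\right)\longrightarrow0\qquad(N\to\infty).
\]
Hence $R_T(1)\to n+2$. On the other hand, $\widetilde Q_T\to2n+4$, and $s_T^2\le\widetilde Q_T$ by \eqref{eq:sbound} below. Thus the upper limit of $s_T\psi(\widetilde Q_T)/\widetilde Q_T$ is at most $\sqrt{2n+4}\log(2n+5)$. Choose $n$ large, and then $N$ large.
\end{proof}

On these sequences, the other two terms of CB's bound are at most an absolute constant, so the printed bound is violated. The logarithm in their \textsc{FreeRex} bound (their Theorem~11) needs the same correction. The frontier is unaffected, since it uses only $a_T\le2T$.

\section{Conclusions}

Both sides of CB's frontier have short elementary proofs. The lower bound uses only that wealth cannot grow quickly under small proportional bets. The upper bound uses the optimality of the previous iterate twice: once to obtain curvature, and once to compare two values of the regularizer. We have not tried to close the gap between the numerical constants inside the two exponentials.

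\appendix

\section{Lower Bound Proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w_1,w_2,\dots$ be the predictions on the constant sequence $g_t=-1$, or their expectations if the algorithm is randomized. Let $S_t=w_{1:t}$, and define
\[
f(t)=\Big(\frac{\sqrt t}{4k}\Big)^{1/\gamma},\qquad
B_t=\frac9{f'(t)}=18\gamma(4k)^{1/\gamma}t^{1-1/(2\gamma)},\qquad
P_t=\frac{e^{f(t)/2}}t.
\]
Then $f$ is increasing and concave, $P_t\to\infty$, and $1<B_t\le t$ for large $t$. The middle expression in the theorem is $\Lm P_{T-1}$.

\medskip\noindent\textbf{Case 1: $S_T\le\frac12e^{f(T)}$ for infinitely many $T$.}
Take such a $T$, sufficiently large. Play $-1$ throughout, so that $\Lm=1$, and let $u=(e^{f(T)}-1)/T$. Then $ku\sqrt T\log^\gamma(Tu+1)=Tu/4$, and
\[
R_T(u)-\tfrac14Tu=\tfrac34Tu-S_T\ge\tfrac14\big(e^{f(T)}-3\big)\ge P_{T-1}.
\]

\noindent\textbf{Case 2: $S_t>\frac12e^{f(t)}$ for all large $t$.}
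We claim that $B_tw_{t+1}\ge2S_t$ infinitely often. Otherwise, for all large $t$,
\[
\log S_{t+1}-\log S_t\le\frac{w_{t+1}}{S_t}\le\frac29f'(t)\le\frac29\big(f(t)-f(t-1)\big).
\]
Summing gives $\log S_t\le\frac29f(t)+O(1)$, a contradiction. So take a sufficiently large $t$ as in the claim, and let $T=t+1$. Play $-1$ for $t$ rounds and then $g_T=B_t=\Lm$. With $u=0$,
\[
R_T(0)=B_tw_{t+1}-S_t\ge S_t>\tfrac12e^{f(t)}\ge B_tP_t=\Lm P_{T-1}.
\]

This proves the first inequality. For the second, note that $L_{t-1}^2/(g^2)_{1:t-1}=1/(t-1)$ for $2\le t\le T$ in both cases. A term of the maximum with $L_t=L_{t-1}$ is therefore at most $\Lm$ times a constant depending on $k$ and $\gamma$, which is below $\Lm P_{T-1}$ for large $T$. The only other term is the last one in Case~2. It equals $\Lm P_{T-1}$, because $B_{T-1}/(288\gamma k^2)=f(T-1)^{2\gamma-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

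\begin{proof}
Since $\psi$ is convex and $\psi(0)=0$, the ratio $\psi(aw)/a$ is non-decreasing in $a>0$. Induction on $t$ in Definition~\ref{def:alg} gives
\begin{equation}\label{eq:sbound}
2(\|g\|_\star^2)_{1:t}\le s_t^2\le2L_t(\|g\|_\star)_{1:t}\qquad(t\ge1).
\end{equation}
Hence $a_T\le Q_T\le2T$ and $s_T\le\Lm\sqrt{2T}$, which proves \eqref{eq:first}.

For \eqref{eq:main}, set $s_0=L_0=L_1$ and $a_0=1$. This leaves the algorithm unchanged, and $w_1=0$ minimizes $F_0=ks_0\psi$ with value $0$. Define
\[
\delta_t=g_t\cdot w_t+F_{t-1}(w_t)-F_t(w_{t+1}).
\]
Telescoping and $F_T(w_{T+1})\le F_T(u)$ give $R_T(u)\le\frac{ks_T}{a_T}\psi(a_Tu)+\delta_{1:T}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\delta_t\le2D(L_t-L_{t-1})+\frac5{\sm}\int_{s_{t-1}}^{s_t}\min\Big(1,\frac{\Lm^2}{v^2}\Big)\,dv,
\end{equation}
because the integrand has integral $2\Lm$ over $(0,\infty)$. The right side is nonnegative, so fix a round with $\delta_t>0$.

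\medskip\noindent\textbf{Step 1: the regularizer grows.}
Write $s,a,L,G$ for $s_{t-1},a_{t-1},L_{t-1},g_{1:t-1}$, and let $b=\|g_t\|_\star$ and $\rho=L_t/L\ge1$. For every $t$, including $t=1$, the definitions give
\[
b\le\rho L,\qquad L\le s,\qquad L\|G\|_\star\le s^2\le aL^2,\qquad s^2+b^2\le s_t^2,\qquad a\le a_t.
\]
Put $\lambda=b^2/(3\rho s)$, so that $\lambda\le\lambda s/L\le b/3$. Then $(s+\lambda)^2\le s^2+\frac23b^2+\frac19b^2\le s_t^2$, and consequently
\begin{equation}\label{eq:growth}
F_t(w)\ge F_{t-1}(w)+g_t\cdot w+\frac{k\lambda}a\psi(aw).
\end{equation}

\noindent\textbf{Step 2: both iterates are small.}
Let $x=aw_t$, $y=aw_{t+1}$ and $d=\|x-y\|$. Let $z$ be whichever of $x,y$ has the larger norm. Both points lie in the convex set $aW\cap K$, on which $x$ minimizes
\[
A(v)=aF_{t-1}(v/a)=ks\psi(v)+G\cdot v.
\]
First-order optimality and \eqref{eq:sc} give $A(y)-A(x)\ge\frac12ks\sigma(z)d^2$. Together with \eqref{eq:growth} at $w_{t+1}$, this yields
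\begin{equation}\label{eq:base}
a\delta_t\le bd-\tfrac12ks\sigma(z)d^2-k\lambda\psi(y).
\end{equation}
Whether $z$ is $x$ or $y$, we have $A(z)\le A(y)$. Therefore
\[
k\lambda\big(\psi(z)-\psi(y)\big)\le\frac{\lambda\|G\|_\star}{s}\,d\le\frac{\lambda s}{L}\,d\le\frac{bd}3.
\]
Substitute this into \eqref{eq:base} and maximize the quadratic in $d$:
\[
a\delta_t\le\tfrac43bd-\tfrac12ks\sigma(z)d^2-k\lambda\psi(z)
\le\frac{8b^2}{9ks\sigma(z)}-k\lambda\psi(z)
=\frac{\lambda}{k\sigma(z)}\Big(\frac83\rho-k^2h(z)\Big).
\]
Since $\delta_t>0$, we conclude that $\|z\|\le h^{-1}(3\rho/k^2)$.

\medskip\noindent\textbf{Step 3: the cost of the round.}
Suppose $\rho>2$. Then $t\ge2$ and $b=L_t\le2(L_t-L_{t-1})$. We have $d\le2\|z\|$, and $a\ge2(\|g\|_\star^2)_{1:t-1}/L^2$ by \eqref{eq:sbound}, so Step~2 gives $d/a\le D$. By \eqref{eq:base},
\[
\delta_t\le bd/a\le2D(L_t-L_{t-1}).
\]

Suppose instead $\rho\le2$. Then $k\sigma(z)\ge\sm$ by Step~2, and $s+\lambda\le s+b/3\le\frac53s$. Drop the last term of \eqref{eq:base} and maximize over $d$:
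\[
\delta_t\le\frac{b^2}{2as\,\sm}=\frac{3\rho\lambda}{2a\,\sm}
\le\frac{3\lambda L^2}{s^2\sm}
\le\frac5{\sm}\cdot\frac{\lambda L^2}{s(s+\lambda)}
=\frac5{\sm}\int_s^{s+\lambda}\frac{L^2}{v^2}\,dv.
\]
Here $s+\lambda\le s_t$, and $L\le\min(v,\Lm)$ throughout the interval. So \eqref{eq:goal} holds in both cases.
\end{proof}

\end{document}
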